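# The Exact Threshold of the Weighted Semidefinite Relaxation in a Labeled Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lelarge, Massoulié and Xu reconstruct two communities from a labeled random graph by turning each label into an edge weight and solving a semidefinite relaxation of minimum bisection. They prove success when a signal-to-noise ratio $\tau$ exceeds $2^{17}\ln 2$, whereas reconstruction is possible for all $\tau>1$.

We determine the threshold of this relaxation exactly, for every weight function, when the graph consists of many weakly informative edges and a subcritical graph of more informative ones. No weight function reaches $\tau=1$, and the loss can be unbounded. If the weak edges have signal-to-noise ratio $\lambda^2$ and the others are noiseless with mean degree $c<1$, then reconstruction is possible for $\lambda^2>1-c$. The optimally weighted relaxation has its threshold at $\lambda^2\sim\frac{\pi}{2}\log^{-2}\frac1{1-c}$ as $c\uparrow1$. We also find the best weights for rare labels, and we show that a change in the diagonal constraint removes the loss.

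## 1 Introduction

### 1.1 Motivation

In the labeled stochastic block model [2], each edge carries a label whose law depends on whether its endpoints lie in the same community. The reconstruction threshold is $\tau=1$ for an explicit parameter $\tau$ [1, 3].

The algorithms of [1] replace each label $\ell$ by a weight $w(\ell)$ and partition the weighted graph. Their guarantees miss the threshold by large factors. This could be due to the analysis, to the choice of $w$, or to the method itself.

For the semidefinite relaxation, the unlabeled case suggests that the method loses little. There it reaches the threshold as the degree grows [5], and at any degree it is predicted to lose at most about 2% in signal amplitude [7]. We show that this near-optimality fails when labels differ in reliability, even at large degree and with the best weights.

### 1.2 Two-Scale Regime

We consider graphs with one *weak* label and finitely many *strong* labels. The weak edges form an ordinary block model of large mean degree. The strong edges have total mean degree $c<1$, so they form small components and are useless on their own.

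The simplest example has two labels. It is a block model together with a few *must-link* edges, each certifying that its endpoints lie in the same community. The relaxation then has to combine a diffuse global signal with reliable local information.

### 1.3 Main Results

Let $\lambda^2$ be the contribution of the weak label to $\tau$.

(1) For every weight function $w$, the relaxation has a sharp threshold at $\lambda\chi(w)=1$. The number $\chi(w)$ is computed from a concave program on a finite Galton–Watson tree.

(2) If some strong label is informative, no weight function reaches $\tau=1$. Suppose the strong labels are noiseless, and let $S$ be the size of the strong component of a random vertex. The optimally weighted relaxation has its threshold at

$$\lambda\,\mathbb E\sqrt S=1,\qquad\text{whereas }\tau=1\text{ means}\qquad\lambda\sqrt{\mathbb E S}=1 .$$

As $c\uparrow1$, $\mathbb ES$ grows like $1/(1-c)$, while $\mathbb E\sqrt S$ grows only logarithmically.

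(3) The best weight for a rare label of bias $\theta$ is $\theta\sqrt{1+\theta^2}/(1-\theta^2)$. This differs both from the weight $\theta$ proposed in [1] and from the log-likelihood weight.

(4) If the diagonal entries of the matrix variable may depend on the local structure of the graph, the relaxation succeeds for every $\tau>1$.

### 1.4 Related Work

The threshold $\tau=1$ was conjectured in [2]. The converse was proved in [1], and achievability was proved by Stephan and Massoulié [3] using non-backtracking walks.

The analysis of the relaxation in [1] builds on Guédon and Vershynin [4]. The closest earlier result is that of Montanari and Sen [5], who show that the unlabeled relaxation reaches the threshold as the degree diverges. This is the case $c=0$ of our setting. Fan and Montanari [6] bound the value of the relaxation at fixed degree, and Javanmard, Montanari and Ricci-Tersenghi [7] approximate its threshold by the cavity method. Moitra, Perry and Wein [8] show that monotone changes to the graph can move the reconstruction threshold. They note that this suggests, without proving, that the relaxation is suboptimal. Richer semidefinite programs do reach the threshold for detection [9]. We know of no published exact threshold for the basic relaxation that differs from $\tau=1$.

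Pairwise constraints in sparse clustering were studied by the cavity method in [10]. Contracting noiseless edges produces a spiked matrix with inhomogeneous noise, whose spectrum is studied in [11]. The weights in result (4) are those of the Bethe Hessian [12].

Our reduction to Gaussian noise follows [5]: we round to bounded rank and apply the Lindeberg method [13]. We modify the rounding so that its error does not depend on the weights. The upper bound is a Gaussian comparison form of Lehner's formula for a spectral edge [14]. The lower bound uses Bolthausen's conditioning technique [15] and resembles the local constructions of [6].

### 1.5 Outline

Section 2 defines the model and the relaxation. Section 3 states the theorems, and Section 4 proves them. Section 5 lists open questions. Two technical lemmas are proved in the Appendix.

## 2 Model and Notation

The types $\sigma_u\in\{\pm1\}$, $u\in[n]$, are independent and uniform. The label set is $\{0\}\cup\mathcal L$ with $\mathcal L$ finite. Given $\sigma$, each pair $\{u,v\}$ independently carries

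- a weak edge, labeled $0$, with probability $p_{uv}=(d+\lambda\sqrt d\,\sigma_u\sigma_v)/n$;
- a strong edge labeled $\ell\in\mathcal L$, with probability $c_\ell(1+\theta_\ell\sigma_u\sigma_v)/n$;
- no edge otherwise.

The parameters $\lambda\ge0$, $c_\ell>0$ and $\theta_\ell\in[-1,1]$ are fixed, with $c:=\sum_\ell c_\ell<1$. The degree $d=d_n$ tends to infinity at any rate with $d=o(n)$. This is an instance of the model of [1], and its threshold parameter is

$$\tau=\lambda^2+\tau_s,\qquad \tau_s:=\sum_{\ell\in\mathcal L}c_\ell\theta_\ell^2 .$$

The words *component* and *isolated* always refer to the graph of strong edges. We write $C(u)$ for the component of $u$.

The local limit of $C(u)$ is a finite Galton–Watson tree $T$ with root $\rho$. Each vertex has $\mathrm{Pois}(c_\ell)$ children along edges labeled $\ell$, and such a child has its parent's type with probability $(1+\theta_\ell)/2$. Let $\theta_{uv}$ be the product of the biases $\theta_\ell$ along the path from $u$ to $v$, with $\theta_{uu}=1$. Then $\mathbb E[\sigma_u\sigma_v\mid T]=\theta_{uv}$. Put

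$$S=|T|,\qquad N=\sum_{v\in T}\theta_{\rho v}^2,\qquad\text{so that}\qquad \mathbb EN=\frac1{1-\tau_s}.$$

**The relaxation.** Let $W_{uv}=w(\ell)$ if $\{u,v\}$ has label $\ell$, and $W_{uv}=0$ if it is not an edge. Positive scaling of $w$ has no effect, so we normalize $w(0)=d^{-1/2}$. Remark 1 treats $w(0)\le0$. The strong weights are arbitrary reals and may depend on $n$. We study

$$\max\ \langle W,Y\rangle\quad\text{s.t.}\quad Y\succeq0,\qquad Y_{uu}=D_u\ \ (u\in[n]),\qquad\langle \mathbf J,Y\rangle=0. \tag{1}$$

The relaxation of [1] is the case $D\equiv1$. In general, a *diagonal rule* $D$ is a fixed function of the labeled component $C(u)$ rooted at $u$. It is bounded below by a positive constant, bounded above by a constant $\bar D$, and normalized so that $\mathbb ED_\rho=1$ on $T$.

**The local program.** For a component $C$ with matrix of strong weights $B_C$, let

$$X_C=\arg\max\big\{\langle B_C,X\rangle+2\operatorname{tr}X^{1/2}:\ X\succeq0,\ X_{uu}=D_u\ (u\in C)\big\},\qquad V_C=X_C^{1/2}. \tag{2}$$

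The objective is strictly concave, so the maximizer is unique. It is positive definite, because the square root has infinite slope at $0$. By the first-order conditions, $V_C$ is characterized by

$$V_C\succ0,\qquad (V_C^2)_{uu}=D_u,\qquad B_C+V_C^{-1}\ \text{is diagonal}. \tag{3}$$

Let $\Psi$ be the sum of the optimal values of (2) over all components. Define

$$\chi(w,D)=\mathbb E\sum_{v\in T}(V_T)_{\rho v}\,\theta_{\rho v},\qquad \chi(w)=\chi(w,1).$$

**Notation.** $\mathbf J$ is the all-one matrix. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The overlap of an estimate $\hat\sigma$ is $Q=|\langle\sigma,\hat\sigma\rangle|/(2n)$, as in [1]. An event holds a.a.s. if its probability tends to one. For random quantities, $o(\cdot)$ is meant in probability.

## 3 Main Theorems

### 3.1 Threshold for a Given Weight Function

**Theorem 1.** *Fix a diagonal rule $D$, and let $w=w_n$ be any sequence of weight functions.*

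*(i) If $\limsup\lambda\chi(w,D)<1$, then the value of (1) is $\Psi+o(n)$, as it is for $\lambda=0$. Uniformly over optimal solutions $\hat Y$, we have $\|\hat Y\|=o(n)$, and hence $\langle\hat Y,\sigma\sigma^\top\rangle=o(n^2)$.*

*(ii) If $\liminf\lambda\chi(w,D)>1$, then there is $\eta>0$ such that a.a.s. the value of (1) is at least $\Psi+\eta n$ and every optimal solution satisfies $\langle\hat Y,\sigma\sigma^\top\rangle\ge\eta n^2$.*

To obtain a partition we use hyperplane rounding. Let $\bar Y$ be $\hat Y/\bar D$ with its diagonal raised to $1$, and let $\hat\sigma$ be the sign vector of a sample from $\mathcal N(0,\bar Y)$.

**Corollary 1.** *In case (i), $\mathbb EQ\to0$. In case (ii), $\liminf\mathbb EQ>0$.*

*Proof.* Given $\sigma$ and $\hat Y$, the mean of $\langle\sigma,\hat\sigma\rangle^2$ is $\frac2\pi\sum_{u,v}\sigma_u\sigma_v\arcsin\bar Y_{uv}$. This is at most $n\|\bar Y\|_F\le n^{3/2}\|\bar Y\|^{1/2}$. By the Schur product theorem, it is at least $\frac{2}{\pi\bar D}\langle\hat Y,\sigma\sigma^\top\rangle$. ∎

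**Remark 1.** If $w(0)<0$, the proof applies with the signs of the weak signal and noise reversed, and conclusion (i) holds for every $\lambda$. If $w(0)=0$, then $W$ depends only on the strong edges. Since $\tau_s<1$, no estimator based on $W$ is then correlated with $\sigma$ [1, Theorem 5].

**Remark 2.** The theorem has two limits of scope.

- Since $d$ may grow arbitrarily slowly, it covers the iterated limit $n\to\infty$, then $d\to\infty$. It does not assert that the overlap is exactly zero at a fixed $d$.
- It concerns the matrix $\hat Y$, whose correlation with $\sigma\sigma^\top$ underlies the guarantees of [1, 4]. We do not analyze the rounding by the leading eigenvector used in [1]. In case (i), that eigenvector carries a vanishing fraction of the trace of $\hat Y$.

### 3.2 Converse Result for All Weight Functions

**Theorem 2.** *Let $D\equiv1$.*

*(a) Every weight function satisfies $\chi(w)\le\mathbb E\sqrt N$. Hence conclusion (i) of Theorem 1 holds for every sequence of weight functions whenever*

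$$\tau<\tau_s+(\mathbb E\sqrt N)^{-2}.$$

*The right-hand side exceeds $1$ if $\tau_s>0$.*

*(b) If $|\theta_\ell|=1$ for all $\ell\in\mathcal L$, this bound is sharp. In this case $N=S$, and $\chi(w)\to\mathbb E\sqrt S$ for $w(\ell)=t\theta_\ell$ as $t\to\infty$. Moreover,*

$$\mathbb E\sqrt S\le\frac{-\log(1-ce^{1-c})}{c\sqrt{2\pi}},\qquad \mathbb E\sqrt S=\sqrt{\frac2\pi}\,\log\frac1{1-c}+O(1)\quad(c\uparrow1).$$

At a given bias per weak edge, $\lambda^2$ is proportional to the number of weak edges. So with noiseless strong labels, the relaxation needs $\mathbb ES/(\mathbb E\sqrt S)^2$ times as many weak edges as the condition $\tau>1$ requires. This factor exceeds $6$ at $c=0.99$ and diverges as $c\uparrow1$.

Equivalently, fix a small $\lambda$. Reconstruction is possible once $1-c<\lambda^2$, while the relaxation needs $1-c=O\big(e^{-\sqrt{\pi/2}/\lambda}\big)$.

### 3.3 Optimal Weights for Rare Labels

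By Theorem 1, for $D\equiv1$ and fixed strong weights, the threshold in terms of $\tau$ is $\tau(w):=\tau_s+\chi(w)^{-2}$.

**Theorem 3.** *Suppose $|\theta_\ell|<1$ for all $\ell\in\mathcal L$. Write $w(\ell)=\sin\alpha_\ell/\cos2\alpha_\ell$ with $|\alpha_\ell|<\pi/4$. As $c\to0$, uniformly in $w$,*

$$\tau(w)=1+\sum_{\ell\in\mathcal L}c_\ell\big[(1-\cos\alpha_\ell)^2+(\theta_\ell-\sin\alpha_\ell)^2\big]+O(c^2).$$

*The minimum of the sum is $\sum_\ell c_\ell\big(\sqrt{1+\theta_\ell^2}-1\big)^2$. It is attained only at*

$$w(\ell)=\frac{\theta_\ell\sqrt{1+\theta_\ell^2}}{1-\theta_\ell^2}.$$

As a heuristic check outside the range of the theorem, take a single label with mean degree $k$ and $\theta^2=1/k$. For large $k$ the formula gives $\sqrt\tau\approx1+1/(8k)$, which is the prediction of [7, Eq. (23)].

### 3.4 Reaching the Threshold

**Theorem 4.** *If $\tau>1$, there are fixed strong weights $w$ and a diagonal rule $D$ with $\lambda\chi(w,D)>1$. Thus (1), followed by hyperplane rounding, achieves $\liminf\mathbb EQ>0$.*

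Up to truncation, $w(\ell)$ is proportional to $\theta_\ell/(1-\theta_\ell^2)$, and $D_u$ is proportional to $\sum_{v\in C(u)}\theta_{uv}^2$. The loss in Theorem 2 therefore comes from the constraint $Y_{uu}=1$, which gives every vertex the same length however much local information it has.

## 4 Proofs

### 4.1 Proof of Theorem 1

**Conditioning.** The strong graph is a subcritical inhomogeneous random graph. The usual branching process comparison (see [16]) gives the following properties in probability.

- (P1) The largest component has size $O(\log n)$, and $\sum_C|C|^3=O(n)$.
- (P2) For every finite rooted tree with labels and types, the fraction of vertices $u$ whose rooted component is that tree converges to its probability under the law of $T$.

By a subsequence argument, we may condition on $\sigma$ and the strong graph and treat them as a deterministic sequence satisfying (P1) and (P2).

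Let $B$, $X$ and $V$ be the block-diagonal matrices with blocks $B_C$, $X_C$ and $V_C$. Set

$$g=\frac{\operatorname{tr}V}n,\qquad\chi_n=\frac{\sigma^\top V\sigma}n,\qquad\nu=\frac{\|V\sigma\|^2}n .$$

Row $u$ of $V$ has norm $\sqrt{D_u}$, so $\|V_C\|^2\le\bar D|C|$. Hence (P1) and (P2) give, uniformly in the weights,

$$\|V\|^2=O(\log n),\qquad\|V\|_F^2=\sum_uD_u=n+o(n),\qquad\chi_n=\chi(w,D)+o(1).$$

The numbers $g,\chi_n,\nu$ are bounded. They are also bounded away from zero, because a positive fraction of the vertices are isolated. All isolated vertices have the same value $D_u=D_0$.

**Rewriting the objective.** Under our conditioning, the weak edges can be coupled with independent variables $a_{uv}\sim\mathrm{Bern}(p_{uv})$, $u<v$, with $O(d)$ expected disagreements. These change the objective by $O(\sqrt d)=o(n)$.

Let $\Xi$ be the symmetric matrix with zero diagonal and $\Xi_{uv}=(a_{uv}-p_{uv})/\sqrt d$. On the set $\mathcal Y=\{Y\succeq0:Y_{uu}=D_u\}$, define

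$$F_{A,s}(Y)=\operatorname{tr}V-\langle V^{-1},Y\rangle+\Big\langle A+\frac sn\sigma\sigma^\top,Y\Big\rangle .$$

The first two terms depend only on the diagonal blocks of $Y$, and they cancel when these blocks are the $X_C$. By (3), their sum is $\langle B,Y-X\rangle$. Therefore, uniformly over $Y$ feasible for (1),

$$\langle W,Y\rangle=\langle B,X\rangle+F_{\Xi,\lambda}(Y)+o(n),\qquad\text{and}\qquad\Psi=\langle B,X\rangle+2gn. \tag{4}$$

**Passing to Gaussian noise.** Let $Z$ be a GOE matrix with off-diagonal variance $1/n$, so that $\|Z\|\le3$ a.a.s. Let $\Omega_k$ be the union of the components of size at most $k$. Let $\mathcal Y_{k,r}$ be the set of $Y\in\mathcal Y$ whose restriction to $\Omega_k$ has rank at most $r$.

**Lemma 1.** *Fix $s\in\mathbb R$. There are constants $\varepsilon_k\to0$, not depending on the weights, with the following properties.*

*(a) For fixed $k,r$ and any deterministic nonempty closed $\mathcal A\subseteq\mathcal Y_{k,r}$, a.a.s.*

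$$\big|\max_{\mathcal A}F_{\Xi,s}-\max_{\mathcal A}F_{Z,s}\big|\le\varepsilon_kn .$$

*(b) For every $k$ there is $r$ such that the following holds a.a.s. For every $Y\in\mathcal Y$ there is a random $Y'\in\mathcal Y_{k,r}$ with*

$$\mathbb E'F_{\Xi,s}(Y')\ge F_{\Xi,s}(Y)-\varepsilon_kn,\qquad\mathbb E'\|Y'\|\ge\|Y\|-\varepsilon_kn,$$

*where $\mathbb E'$ averages over $Y'$ only.*

The proof is in Appendix A. We next bound the Gaussian problem from both sides.

**Lemma 2.** *Suppose $\limsup s\chi_n<1$. For every $\delta>0$ there is $\eta>0$ such that, uniformly over $Y\in\mathcal Y$,*

$$F_{Z,s}(Y)\le2gn+o(n)-\eta n\,\mathbf 1\{\|Y\|\ge\delta n\}.$$

*Proof.* Since $F_{Z,s}$ is nondecreasing in $s$, we may assume $s\ge0$. Put

$$M=V^{-1}-\frac sn\sigma\sigma^\top,\qquad\kappa=1-s\chi_n .$$

Then $\kappa$ is bounded away from zero, $\kappa V^{-1}\preceq M\preceq V^{-1}$, and

$$F_{Z,s}(Y)=gn+\langle Z-M,Y\rangle .$$

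The Sherman–Morrison formula gives $\operatorname{tr}M^{-1}=gn+s\nu/\kappa=gn+O(1)$.

Let $\gamma$ be a standard Gaussian vector. For unit vectors $x,x'$ with inner product $q$,

$$\mathbb E(x^\top Zx-x'^\top Zx')^2=\frac4n(1-q^2)\le\frac8n(1-q)=\mathbb E\Big(\frac{2\langle\gamma,x-x'\rangle}{\sqrt n}\Big)^2 .$$

The Sudakov–Fernique inequality [17, Theorem 2.2.3] says that, of two Gaussian processes with equal means, the one with larger increments has the larger expected maximum. Put $y=M^{-1}\gamma/\sqrt n$. For any nonempty closed set $\mathcal S$ of unit vectors, we obtain

$$\begin{aligned}
\mathbb E\max_{x\in\mathcal S}x^\top(Z-M)x
&\le\mathbb E\max_{x\in\mathcal S}\Big[\frac{2\langle\gamma,x\rangle}{\sqrt n}-x^\top Mx\Big]\\
&=\frac{\operatorname{tr}M^{-1}}n-\mathbb E\min_{x\in\mathcal S}(x-y)^\top M(x-y).
\end{aligned}\tag{5}$$

By Gaussian concentration, the maximum on the left is within $o(1)$ of its mean. Taking $\mathcal S$ to be the whole sphere shows that $x^\top(Z-M)x\le g+o(1)$ for all unit vectors $x$.

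Next let $\mathcal S$ be the set of unit vectors with all $|x_u|\le h/\sqrt n$, where $h=\sqrt{\bar D/\delta}$. For such $x$,

$$(x-y)^\top M(x-y)\ge\kappa D_0^{-1/2}\sum_{u\text{ isolated}}\big(|y_u|-h/\sqrt n\big)_+^2 .$$

For isolated $u$, the variable $\sqrt n\,y_u$ is a centered Gaussian of variance at least $\big((M^{-1})_{uu}\big)^2\ge V_{uu}^2=D_0$. The mean of the right-hand side is therefore at least a constant $\eta'>0$. By (5), $x^\top(Z-M)x\le g-\eta'+o(1)$ on $\mathcal S$.

If $\|Y\|\ge\delta n$, a leading unit eigenvector $x$ of $Y$ lies in $\mathcal S$, because $\|Y\|x_u^2\le Y_{uu}$. Expanding $Y$ in its eigenvectors and using $\operatorname{tr}Y=n+o(n)$ proves the lemma with $\eta=\delta\eta'$. ∎

The lower bound uses the following coupling, proved in Appendix B.

**Lemma 3.** *Let $x^0$ be deterministic with $\|x^0\|^2=\Theta(n)$. Let $\gamma^1,\gamma^2,\dots$ be a fixed finite number of independent standard Gaussian vectors. Set $x^j=A_j\gamma^j$, where the matrix $A_j$ is a function of $\gamma^1,\dots,\gamma^{j-1}$ with $\|A_j\|^2=O(\log n)$ and $\|A_j\|_F^2=\Theta(n)$. Then $Z$ can be coupled with these vectors so that, for all $i\ge j$,*

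$$\langle x^i,Zx^j\rangle=\mathbf 1\{i=j+1\}\,\frac{\|x^j\|}{\sqrt n}\operatorname{tr}A_i+o(n).$$

**Lemma 4.** *Fix $s\in\mathbb R$. There is $\eta\ge0$, with $\eta>0$ if $\liminf s\chi_n>1$, such that the following holds. For every $\varepsilon>0$ and every sufficiently large fixed $p$, a.a.s. some $Y\in\mathcal Y_{p,p+1}$ satisfies*

$$\langle\mathbf J,Y\rangle=0,\qquad F_{Z,s}(Y)\ge(2g+\eta-\varepsilon)n .$$

*Proof.* We construct $Y$ with diagonal blocks exactly $X_C$. Then $F_{Z,s}(Y)=\langle H,Y\rangle$, where $H=Z+s\sigma\sigma^\top/n$ has bounded norm a.a.s. Assume first that $\liminf s\chi_n>1$.

*Step 1: a direction correlated with $\sigma$.* Fix $k$ and let $a_j=1-j/k$ for $0\le j\le k$. Apply Lemma 3 with $x^0=V\sigma$ and $A_j=\sqrt\nu\,V$ for $1\le j<k$. Set

$$y=\sigma+\sqrt\nu\sum_{j=1}^{k-1}a_j\gamma^j,\qquad m=Vy=\sum_{j=0}^{k-1}a_jx^j .$$

Up to $o(1)$ errors,

$$\frac{\langle\sigma,m\rangle}n=\chi_n,\qquad\frac{y^\top Vy}n=\chi_n+\nu g\sum_{j=1}^{k-1}a_j^2,$$

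$$\frac{\|m\|^2}n=\nu\sum_{j=0}^{k-1}a_j^2,\qquad\frac{m^\top Zm}n=2\nu g\sum_{j=0}^{k-1}a_ja_{j+1}.$$

Since $\sum_{j<k}(a_j-a_{j+1})^2=1/k$, it follows that

$$\Delta:=\frac{m^\top Hm-y^\top Vy-g\|m\|^2}n=\chi_n(s\chi_n-1)-\frac{\nu g}k+o(1). \tag{6}$$

Choose $k$ so large that $\Delta$ is a.a.s. at least a positive constant.

Now replace $y_C$ by $0$ on every component with $|C|>L$ or $\|y_C\|^2>L$, and redefine $m=Vy$. The sum of $|C|\,\|y_C\|^2$ over these components is at most

$$\frac1L\sum_C|C|\,\|y_C\|^2\big(|C|+\|y_C\|^2\big).$$

This is a.a.s. $O(n/L)$, by (P1) and independence across components. Since $\|V_C\|^2\le\bar D|C|$, the truncation changes $\Delta$ by $O(L^{-1/2})$. Fix $L$ so that $\Delta\ge\Delta_0$ a.a.s., for some constant $\Delta_0>0$.

*Step 2: the rest of the solution.* For $0\le t\le1/(2L)$, let $A$ be block diagonal with blocks

$$A_C=V_C(I-t\,y_Cy_C^\top)^{1/2}.$$

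Then $A_CA_C^\top=X_C-t\,m_Cm_C^\top$, and

$$\operatorname{tr}A=gn-\frac t2y^\top Vy+O(t^2n),\qquad\|A\|_F^2=n-t\|m\|^2+o(n).$$

Continue the sequence of Lemma 3 for $p^2$ further steps with $A_j=A$. Split these steps into $p$ consecutive groups of size $p$. Let $U$ be the $n\times(p+1)$ matrix whose first column is $\sqrt t\,m$ and whose other columns are the sums $p^{-1}\sum_jx^j$ over the groups. Each group contains $p-1$ consecutive pairs, so Lemma 3 gives

$$\begin{aligned}
\frac{\langle H,UU^\top\rangle}n
&=t\,\frac{m^\top Hm}n+2\Big(1-\frac1p\Big)\frac{\operatorname{tr}A}n\cdot\frac{\|A\|_F}{\sqrt n}+o(1)\\
&=2g+t\Delta+O(t^2)+O(1/p)+o(1).
\end{aligned}\tag{7}$$

Fix $t>0$ so small that $t\Delta+O(t^2)\ge\eta:=t\Delta_0/2$ a.a.s.

*Step 3: correcting the blocks.* Let $U_C$ consist of the rows of $U$ indexed by $C$, and put $X'_C=U_CU_C^\top$. Given $y$, the matrix $X_C'-X_C$ is the error of a sample covariance of $p$ independent $\mathcal N(0,A_CA_C^\top)$ vectors. Hence

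$$\mathbb E\|X'_C-X_C\|_1^2\le|C|\,\mathbb E\|X'_C-X_C\|_F^2\le2\bar D^2|C|^3/p .$$

These errors are independent given $y$. By (P1), a.a.s. $\sum_C\|X'_C-X_C\|_1=O(n/\sqrt p)$.

Write $U_C=(X'_C)^{1/2}O_C$, where $O_C$ has orthonormal rows. For $|C|\le p$ the existing $p+1$ columns suffice. For larger components we first append zero columns to $U$. Replace each $U_C$ by $V_CO_C$, so that the diagonal blocks of $UU^\top$ become exactly $X_C$.

The Powers–Størmer inequality [18] states that $\|P^{1/2}-P'^{1/2}\|_F^2\le\|P-P'\|_1$ for $P,P'\succeq0$. So this step moves $U$ by $O(p^{-1/4}\sqrt n)$ in Frobenius norm, and it changes (7) by $O(p^{-1/4})$.

*Step 4: balancing.* Fix in advance a set $I$ of $2\lfloor\zeta n\rfloor$ isolated vertices, half of each type, where $\zeta>0$ is small.

Before Step 3, the rows of $U$ outside $I$ sum to a vector of norm $o(n)$. For the last $p$ columns this follows from $\|A\|^2=O(\log n)$. For the first column, the components contribute independent bounded terms whose means are odd in $\sigma_C$. These means cancel up to $o(n)$ by (P2), because the law of $T$ is invariant under flipping all types.

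After Step 3, the sum therefore has norm $O(p^{-1/4}n)$, which is below $|I|\sqrt{D_0}$ for large $p$. In dimension at least two, any vector of norm at most $|I|\sqrt{D_0}$ is a sum of $|I|$ coplanar vectors of length $\sqrt{D_0}$. We use this to reset the rows in $I$ so that all rows sum to zero.

To keep the rank bound, first rotate the rows outside $\Omega_p$ together so that their sum lies in the first $p+1$ coordinates. This preserves the diagonal blocks. By (P1) it affects only $O(n/p^2)$ rows, so the estimates above still hold. The new rows in $I$ can then be chosen in the first $p+1$ coordinates.

Resetting the rows in $I$ changes (7) by $O(\sqrt\zeta)$. Now $Y=UU^\top$ lies in $\mathcal Y_{p,p+1}$ and satisfies $\langle\mathbf J,Y\rangle=0$. Choosing $\zeta$ small and then $p$ large proves the claim.

Without the assumption on $s\chi_n$, run Steps 2–4 with $t=0$. This gives the claim with $\eta=0$. ∎

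**Completion of the proof.** By Lemma 4 and Lemma 1(a), with $p$ arbitrarily large,

$$\max\{F_{\Xi,\lambda}(Y):Y\text{ feasible for (1)}\}\ge(2g+\eta_1)n-o(n), \tag{8}$$

where $\eta_1\ge0$ always, and $\eta_1>0$ in case (ii).

Next suppose $\limsup s\chi_n<1$, and fix $\delta>0$. Apply Lemma 1(a) to $\mathcal Y_{k,r}$ and to its subset $\{\|Y\|\ge\delta n\}$. This transfers the bound of Lemma 2 to $F_{\Xi,s}$ on $\mathcal Y_{k,r}$, with an extra error $\varepsilon_kn$. Lemma 1(b) then gives, for all $Y\in\mathcal Y$,

$$F_{\Xi,s}(Y)\le(2g+2\varepsilon_k)n+o(n)-\eta n\,\mathbb P'(\|Y'\|\ge\delta n).$$

Suppose $\|Y\|\ge3\delta n$ and $\varepsilon_k\le\delta$. Then $\mathbb E'\|Y'\|\ge2\delta n$, and since $\|Y'\|\le\bar Dn$, the last probability is at least $\delta/\bar D$. Letting $k\to\infty$, we get, uniformly over $Y\in\mathcal Y$,

$$F_{\Xi,s}(Y)\le2gn+o(n)-\frac{\eta\delta}{\bar D}\,n\,\mathbf 1\{\|Y\|\ge3\delta n\}. \tag{9}$$

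In case (i), take $s=\lambda$. By (4), (8) and (9), the value of (1) is $\Psi+o(n)$, and a.a.s. every optimizer has $\|\hat Y\|<3\delta n$. As $\delta$ is arbitrary, (i) follows.

In case (ii), (4) and (8) give the claim about the value. Inequality (9) with $s=0$ shows that every optimizer satisfies

$$\frac\lambda n\langle\hat Y,\sigma\sigma^\top\rangle=F_{\Xi,\lambda}(\hat Y)-F_{\Xi,0}(\hat Y)\ge\eta_1n-o(n).\qquad∎$$

### 4.2 Proof of Theorem 2

(a) When $D\equiv1$, each row of $V_T$ is a unit vector. By Cauchy–Schwarz, $\sum_v(V_T)_{\rho v}\theta_{\rho v}\le\sqrt N$. If $\tau_s>0$, then $N$ is not constant, so $(\mathbb E\sqrt N)^{-2}>1/\mathbb EN=1-\tau_s$.

(b) Fix $T$ and take $w(\ell)=t\theta_\ell$. The term $2\operatorname{tr}X^{1/2}$ in (2) is bounded, and the matrix $\Theta=(\theta_{uv})$ is feasible. So as $t\to\infty$, we have $\theta_{uv}(X_T)_{uv}\to1$ on every edge, and therefore $X_T\to\Theta$.

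The matrix $\Theta$ has rank one and trace $S$. Thus $V_T\to\Theta/\sqrt S$ and $\sum_v(V_T)_{\rho v}\theta_{\rho v}\to\sqrt S$. Dominated convergence gives $\chi(w)\to\mathbb E\sqrt S$.

Finally, $S$ has the Borel law $\mathbb P(S=k)=e^{-ck}(ck)^{k-1}/k!$. By Stirling's formula,

$$\sqrt k\,\mathbb P(S=k)=\frac{(ce^{1-c})^k}{c\sqrt{2\pi}\,k}\,e^{-r_k},\qquad0\le r_k\le\frac1{12k}.$$

Summing over $k$ gives the upper bound, with an error that stays bounded as $c\uparrow1$. The asymptotic formula follows from $1-ce^{1-c}\sim(1-c)^2/2$. ∎

### 4.3 Proof of Theorem 3

If $T$ is a single vertex, then $V_T=1$. If $T$ is a single edge labeled $\ell$, the matrix

$$V_T=\begin{pmatrix}\cos\alpha_\ell&\sin\alpha_\ell\\ \sin\alpha_\ell&\cos\alpha_\ell\end{pmatrix}$$

satisfies (3). These two cases have probabilities $e^{-c}$ and $c_\ell e^{-2c}$. Larger trees contribute at most $\mathbb E[S;S\ge3]=O(c^2)$ to $|\chi(w)|$. Hence

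$$\chi(w)=1+\sum_\ell c_\ell(\cos\alpha_\ell+\theta_\ell\sin\alpha_\ell-1)+O(c^2).$$

Substituting in $\tau(w)=\tau_s+\chi(w)^{-2}$ gives the expansion.

The bracket in the theorem is the squared distance from $(1,\theta_\ell)$ to the point $(\cos\alpha_\ell,\sin\alpha_\ell)$ of the unit circle. It is minimized exactly when $\tan\alpha_\ell=\theta_\ell$, which gives the stated weight and minimum. ∎

### 4.4 Proof of Theorem 4

Fix $\delta\in(0,1)$ and $L\ge1$, and set $\theta'_\ell=(1-\delta)\theta_\ell$. On a labeled tree, let $\Theta'=(\theta'_{uv})$ be the matrix of path products.

This is the covariance of the Gaussian field in which the root is standard normal and each child equals $\theta'_\ell$ times its parent plus independent noise of variance $1-\theta_\ell'^2$. The density of this field shows that $\Theta'\succ0$. It also shows that the off-diagonal entries of $\Theta'^{-1}$ equal $-\theta'_\ell/(1-\theta_\ell'^2)$ on edges and vanish elsewhere.

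Let $N'_u=\sum_v\theta_{uv}'^2$ if $C(u)$ is a tree with at most $L$ vertices, and let $N'_u=1$ otherwise. Put

$$\omega=\sqrt{\mathbb EN'_\rho},\qquad D_u=\frac{N'_u}{\omega^2},\qquad w(\ell)=\frac{\omega\,\theta'_\ell}{1-\theta_\ell'^2}.$$

If $S\le L$, then $V_T=\Theta'/\omega$ by (3). If $S>L$, the sum defining $\chi$ is at most $\sqrt S$ in absolute value. As $\delta\to0$ and $L\to\infty$, dominated convergence gives

$$\chi(w,D)\to\frac{\mathbb EN}{\sqrt{\mathbb EN}}=(1-\tau_s)^{-1/2}.$$

The condition $\lambda(1-\tau_s)^{-1/2}>1$ is equivalent to $\tau>1$. Theorem 1 and Corollary 1 complete the proof. ∎

## 5 Conclusion

In the two-scale regime, the threshold of the weighted relaxation is determined by a concave program on the strong components. The semidefinite guarantee of [1] cannot be pushed to $\tau=1$ there by a better analysis or by better weights, and the number of weak edges the method needs can exceed the optimum by an unbounded factor. A local change of the diagonal removes this loss.

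Three questions remain open: whether the overlap in Theorem 1(i) vanishes exactly at fixed large $d$, what replaces (2) when the strong graph is supercritical, and where the threshold of weighted minimum bisection lies as $c\uparrow1$.

## Appendix A. Proof of Lemma 1

Let $\|A\|_{\rm Gr}$ be the supremum of $\sum_{u,v}A_{uv}\langle x_u,y_v\rangle$ over vectors of norm at most $1$ in a Hilbert space. Grothendieck's inequality states that

$$\|A\|_{\rm Gr}\le2\max_{x,y\in\{\pm1\}^n}x^\top Ay .$$

Above the diagonal, the entries of $\Xi$ are independent and centered, and they satisfy

$$|\Xi_{uv}|\le d^{-1/2},\qquad\mathbb E\,\Xi_{uv}^2=\frac{1+o(1)}n,\qquad\mathbb E|\Xi_{uv}|^3=o(1/n).$$

Let $A^{(k)}$ be $A$ with the entries outside $\Omega_k\times\Omega_k$ set to zero. By (P1), $|\Omega_k^c|=O(n/k^2)$. Apply Bernstein's inequality to $\Xi$, the Gaussian tail bound to $Z$, and a union bound over the $4^n$ pairs $x,y$. This gives a constant $K$ such that, for each fixed $k$, a.a.s.

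$$\|A^{(k)}\|_{\rm Gr}\le Kn,\qquad\|A-A^{(k)}\|_{\rm Gr}\le Kn/k\qquad\text{for }A\in\{\Xi,\ Z,\ s\sigma\sigma^\top/n\}. \tag{10}$$

**(a)** By (10), replacing $\Xi$ and $Z$ by $\Xi^{(k)}$ and $Z^{(k)}$ changes the two maxima by $O(n/k)$. The diagonal of $Z$ contributes $o(n)$. It remains to show that the modified maxima differ by $o(n)$.

For each $Y\in\mathcal A$, write its restriction to $\Omega_k$ as a Gram matrix of vectors in $\mathbb R^r$. Round these vectors to a fixed $\delta$-net of the ball of radius $\sqrt{\bar D}$. By (10), this changes the noise term by $O(\delta n)$.

There are at most $e^{K'n}$ rounded configurations $\alpha$, where $K'$ depends on $r$ and $\delta$. Let $Y_\alpha$ be the Gram matrix of $\alpha$. Let $f_\alpha$ be the supremum of $F_{0,s}(Y)$ over the $Y\in\mathcal A$ rounded to $\alpha$. For $\beta\ge1$, define

$$\Phi(A)=\frac1\beta\log\sum_\alpha\exp\big(\beta f_\alpha+\beta\langle A^{(k)},Y_\alpha\rangle\big).$$

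The two modified maxima are within $O(\delta n)+K'n/\beta$ of $\Phi(\Xi)$ and $\Phi(Z)$.

The first three derivatives of $\Phi$ in one entry of $A$ are $O(1)$, $O(\beta)$ and $O(\beta^2)$, whatever the values $f_\alpha$. Replace the entries of $\Xi$ by those of $Z$ one at a time. By Taylor's formula and the moment estimates above, each replacement changes $\mathbb E\Phi$ by $o(1/n)$. Thus $\mathbb E\Phi(\Xi)-\mathbb E\Phi(Z)=o(n)$.

By the Efron–Stein inequality, $\Phi(\Xi)$ and $\Phi(Z)$ have variance $O(n)$. Taking $\delta$ small and then $\beta$ large proves (a).

**(b)** Write $Y_{uv}=\langle x_u,x_v\rangle$ with $x_u\in\mathbb R^n$. Let $R$ be an $r\times n$ matrix of independent $\mathcal N(0,1/r)$ entries, where $r\ge k$.

For a component $C\subseteq\Omega_k$, let $R_C$ be the isometry in the polar decomposition of the restriction of $R$ to $\operatorname{span}\{x_u:u\in C\}$. Set $x'_u=R_Cx_u$ for $u\in C$. For $u\notin\Omega_k$, let $x'_u$ be a copy of $x_u$ in a space orthogonal to $\mathbb R^r$.

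The Gram matrix $Y'$ of the vectors $x'_u$ lies in $\mathcal Y_{k,r}$ and has the same diagonal blocks as $Y$. Therefore $\langle V^{-1},Y'\rangle=\langle V^{-1},Y\rangle$. This identity is what makes the estimate uniform in the weights.

Each span has dimension at most $k$. By the law of large numbers, the restriction of $R$ to it approaches an isometry in $L^2$ as $r\to\infty$. So we can choose $r=r(k)$ with

$$\mathbb E'\|x'_u-Rx_u\|^2\le k^{-2}\qquad(u\in\Omega_k).$$

In the Hilbert space of square-integrable random vectors, $Y$ is the Gram matrix of the $Rx_u$, and $\mathbb E'Y'$ is the Gram matrix of the $x'_u$. By (10),

$$\Big|\Big\langle\Xi+\frac sn\sigma\sigma^\top,\ \mathbb E'Y'-Y\Big\rangle\Big|=O(n/k).$$

The entries of $\mathbb E'Y'-Y$ are $O(1/k)$ on $\Omega_k\times\Omega_k$ and bounded elsewhere, so $\|\mathbb E'Y'-Y\|_F=O(n/k)$. Hence

$$\mathbb E'\|Y'\|\ge\|\mathbb E'Y'\|\ge\|Y\|-O(n/k).$$

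Both parts of the lemma therefore hold with $\varepsilon_k=O(1/k)$. ∎

## Appendix B. Proof of Lemma 3

Let $e_0,e_1,\dots$ be the Gram–Schmidt orthonormalization of $x^0,x^1,\dots$. Let $P_j$ be the projection onto the orthogonal complement of $e_0,\dots,e_j$, with $P_{-1}=I$.

We construct the vectors $\gamma^j$ from $Z$ inductively. Suppose that, given $\gamma^1,\dots,\gamma^j$ and $Ze_0,\dots,Ze_{j-1}$, the matrix $P_{j-1}ZP_{j-1}$ is a GOE matrix on the range of $P_{j-1}$. The vector $e_j$ is determined by this conditioning and lies in that range. By orthogonal invariance, the following three objects are conditionally independent:

- the scalar $\langle e_j,Ze_j\rangle\sim\mathcal N(0,2/n)$;
- the vector $\sqrt n\,P_jZe_j\sim\mathcal N(0,P_j)$;
- the matrix $P_jZP_j$, which is a GOE matrix on the range of $P_j$.

Let $\gamma^{j+1}$ be $\sqrt n\,P_jZe_j$ plus an independent $\mathcal N(0,I-P_j)$ vector. It is a standard Gaussian vector independent of the past, and the induction continues. For $i>j$, this construction gives

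$$\langle e_i,Ze_j\rangle=\frac{\langle e_i,\gamma^{j+1}\rangle}{\sqrt n}. \tag{11}$$

By the assumptions on $A_i$ and Chebyshev's inequality,

$$\|x^i\|^2=\|A_i\|_F^2+o(n),\qquad\langle x^i,\gamma^i\rangle=\operatorname{tr}A_i+o(n),$$

and $x^i$ has inner product $o(n)$ with every earlier $x^j$ and $\gamma^j$. In particular, $\big\|e_i-x^i/\|x^i\|\big\|=o(1)$. Substituting in (11), and using $\|Z\|\le3$ and $\langle e_j,Ze_j\rangle=o(1)$, proves the lemma. ∎
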